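# Max-Norm Constrained 1-Bit Matrix Completion under a Given Sampling Distribution: Minimax Rates and a Sharp $\sqrt{\log d}$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhou (2013) bounded the error of the max-norm constrained maximum likelihood estimator for all sampling distributions at once, and showed that the bound is optimal near the uniform distribution. We ask how far the bound and the estimator can be improved when the distribution is fixed and arbitrary. Each row and column is given an explicit effective dimension, and these are grouped into dyadic levels. The $\ell_1$ norm of the level totals bounds the risk of the estimator from above, and their $\ell_2$ norm bounds the minimax risk from below. For $d\times d$ matrices, the estimator is therefore within a factor $O(\sqrt{\log d})$ of minimax for every distribution and sample size. An example with power-law row frequencies shows that the estimator does lose this factor. For every product distribution, we determine the minimax risk up to constants as the value of a linear program.

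**Keywords:** 1-bit matrix completion, max-norm, maximum likelihood, minimax lower bound, non-uniform sampling, suboptimality.

## 1 Introduction

In 1-bit matrix completion, a real matrix is estimated from noisy signs of some of its entries (Davenport et al., 2014). The standard example is a table of likes and dislikes. Such tables are filled very unevenly, since the activity of users and the popularity of items range over orders of magnitude.

Cai and Zhou (2013) proposed to handle uneven sampling by maximizing the likelihood over a max-norm ball. For a $d\times d$ matrix of max-norm at most $R$, and $n$ entries drawn from any distribution $\Pi$, they bounded the $\Pi$-weighted squared error by a multiple of $R\sqrt{d/n}$. They obtained a matching lower bound when every entry has probability at least $1/(\mu d^2)$ with $\mu$ bounded.

This leaves open what can be achieved for a given distribution far from uniform, and whether their estimator achieves it. We prove three results.

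1. For every $\Pi$, we give explicit upper and lower bounds that differ by at most a factor of order $\sqrt{\log(2+\min\{\mu,d/R^2\})}$. The upper bound holds for the estimator of Cai and Zhou, and can be smaller than theirs by a power of $d$.

2. For every product distribution, we find the minimax rate up to constants.

3. We construct product distributions on which the estimator loses the whole factor in the first result. Thus, for log-concave noise,
$$
\sup_{n,\Pi}\ \frac{\text{maximum risk of the estimator under }\Pi}{\text{minimax risk under }\Pi}\ \asymp\ \sqrt{\log(2+d/R^2)}. \tag{1.1}
$$

The loss comes from the fact that all rows share the same column factors. Rows sampled at different frequencies are hardest to estimate at different resolutions. In our example a column must divide its Euclidean norm among these resolutions, so their contributions to the minimax risk add in $\ell_2$. By contrast, a single choice of column factors fits the noise in all rows, so the gains from overfitting add in $\ell_1$. The estimator gives up real signal to collect these gains.

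Section 2 fixes notation and lists the known facts we use. Section 3 states the main results and relates them to earlier work. Section 4 gives a spectral algorithm that beats the likelihood estimator on our example. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 Notation and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, trace and entrywise maximum norms. A *line* is a row or a column of $[d_1]\times[d_2]$.

The link function $F$ is continuously differentiable on $[-1,1]$, with $0<F<1$ and $F'>0$ there. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $F$ unless stated otherwise.

### 2.1 Max-norm

A matrix has $\|M\|_{\max}\le R$ if and only if $M=UV^T$, where the rows of $U$ and $V$ satisfy $|u_i|\le R$ and $|v_j|\le1$. The max-norm is submultiplicative under entrywise products. By Grothendieck's inequality,
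$$
\{M:\|M\|_{\max}\le1\}\subset 2\,\mathrm{conv}\{ab^T:a\in\{\pm1\}^{d_1},\ b\in\{\pm1\}^{d_2}\}; \tag{2.1}
$$
see Srebro and Shraibman (2005).

Fix such a factorization and a probability vector $q$ on the columns. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_jq_jv_jv_j^T$, padded with zeros. Let $P_k$ project onto its $k$ leading eigenvectors. Then $M_{[k]}=UP_kV^T$ has rank at most $k$, and for every row $i$,
$$
\sum_jq_j(M-M_{[k]})_{ij}^2\le R^2\sigma_{k+1},\qquad \sum_jq_j(M_{[k]})_{ij}^2\le\sum_jq_jM_{ij}^2. \tag{2.2}
$$
Taking the trace on the orthogonal complement of $v_1,\dots,v_k$ gives
$$
\sum_{a>k}\sigma_a\le\sum_{j>k}q_j\qquad(k\ge0). \tag{2.3}
$$

### 2.2 Random matrices and covering numbers

Let $X$ have $d_2$ columns and independent $N(0,b_{ij}^2)$ entries. Theorem 3.1 of Bandeira and van Handel (2016), together with the Gaussian Poincaré inequality, gives
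$$
\mathbb E\|X\|^2\le C\Big(\max_i\sum_jb_{ij}^2+\max_j\sum_ib_{ij}^2+\log(ed_2)\max_{i,j}b_{ij}^2\Big). \tag{2.4}
$$

For $0<\eta\le1$, the $a\times b$ matrices of rank at most $k$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{(a+b+1)k}$ (Candès and Plan, 2011, Lemma 3.1).

We also use the symmetrization, contraction and Sudakov–Fernique inequalities in their standard forms (Ledoux and Talagrand, 1991).

### 2.3 Discrepancy

Put $g(z;1)=-\log F(z)$ and $g(z;-1)=-\log(1-F(z))$. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between Bernoulli laws. For $z,z'\in[-1,1]$ and $y=\pm1$,
$$
c\le-y\,g'(z;y)\le C,\qquad \mathrm{KL}(F(z)\,\|\,F(z'))\asymp(z-z')^2. \tag{2.5}
$$
The second relation follows from Pinsker's inequality and the $\chi^2$ upper bound.

## 3 Risk under a Given Sampling Distribution

### 3.1 Observation model

The unknown matrix $M^*$ lies in
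$$
K=\{M\in\mathbb R^{d_1\times d_2}:\|M\|_\infty\le1,\ \|M\|_{\max}\le R\},\qquad R\ge1.
$$
A general entry bound $\alpha\le R$ reduces to this case on replacing $F(z)$ by $F(\alpha z)$ and $R$ by $R/\alpha$.

We observe $n\ge1$ independent pairs $(e_t,Y_t)$. The entry $e_t=(i_t,j_t)$ has law $\Pi=(\pi_e)$. Given $e_t$, the sign $Y_t$ equals $1$ with probability $F(M^*_{e_t})$. Repeated draws of an entry receive independent signs. Without this convention, no estimator would be consistent when $\Pi$ is a point mass.

The estimator of Cai and Zhou is
$$
\hat M\in\arg\min_{M\in K}\ell(M),\qquad \ell(M)=\sum_{t=1}^ng(M_{e_t};Y_t). \tag{3.1}
$$
Our results hold for every measurable choice of minimizer. The loss is the one in their Theorem 3.1, namely $\|M\|_\Pi^2=\sum_e\pi_eM_e^2$. We compare
$$
\mathcal R_{\rm ML}(\Pi)=\sup_{M^*\in K}\mathbb E\|\hat M-M^*\|_\Pi^2
\quad\text{and}\quad
\mathcal R(\Pi)=\inf_{\tilde M}\sup_{M^*\in K}\mathbb E\|\tilde M-M^*\|_\Pi^2 .
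$$
The estimator $\tilde M$ may depend on $\Pi$.

### 3.2 Upper bounds

Let $\lambda_e=n\pi_e$, and let $\lambda_x=\sum_{e\in x}\lambda_e$ for a line $x$.

**Definition 3.1.** The *effective dimension* of a line $x$ is the solution $k_x\ge0$ of
$$
k_x=\sum_{e\in x}\min\{1,\lambda_e\tau_x\},\qquad \tau_x=\frac{R^2}{\max\{R^2,k_x\}}. \tag{3.2}
$$
The *level* of $x$ is $\lceil\log_2(1/\tau_x)\rceil$. We write $A_s$ for the sum of $k_x$ over all lines of level $s$.

The sum in (3.2) is continuous and nonincreasing in $k_x$, so there is exactly one solution. It satisfies
$$
k_x\le\min\{\lambda_x,R\sqrt{\lambda_x}\}, \tag{3.3}
$$
with equality if $\lambda_e\le1$ throughout $x$. Informally, $k_x$ counts the parameters of size $\sqrt{\tau_x}$ that the data in $x$ can resolve.

**Theorem 3.1.** *For all $d_1,d_2,n,R$ and $\Pi$,*
$$
\mathcal R_{\rm ML}(\Pi)\le\frac Cn\sum_xk_x=\frac Cn\sum_{s\ge0}A_s .
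$$

By (3.3) and the Cauchy–Schwarz inequality, this recovers the rate $R\sqrt{(d_1+d_2)/n}$.

### 3.3 Information-theoretic lower bounds

**Theorem 3.2.** *For all $d_1,d_2,n,R$ and $\Pi$,*
$$
\mathcal R(\Pi)\ge\frac cn\Big(\sum_{s\ge0}A_s^2\Big)^{1/2}.
$$

Only logarithmically many levels matter. Let $\mu=(d_1d_2\min_e\pi_e)^{-1}\in[1,\infty]$.

**Corollary 3.1.** *For all $d_1,d_2,n,R$ and $\Pi$,*
$$
\mathcal R_{\rm ML}(\Pi)\le C\sqrt{\log\big(2+\min\{\mu,\ d_1/R^2,\ d_2/R^2\}\big)}\ \mathcal R(\Pi).
$$

**Remark 3.1.** The two theorems match whenever a bounded number of levels carry a constant fraction of the total. For example, let $R=1$, $d_1=d_2=d$ and $\pi_{ij}\propto(ij)^{-a}$, with $a>1$ and $n\le d^a$. Allow constants to depend on $a$.

Then (3.2) gives $k_i\le C\min\{ni^{-a},(ni^{-a})^{1/(a+1)}\}$, and these bounds sum to $O(n^{1/a})$. The rows with $n^{1/a}/2\le i\le n^{1/a}$ have $k_i\asymp1$. Both risks are therefore of order $n^{-1+1/a}$. This tends to zero even for $n\le d$, where the bound $\sqrt{d/n}$ is vacuous.

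### 3.4 Product distributions

Let $\pi_{ij}=p_iq_j$, with $p$ and $q$ sorted in nonincreasing order, and put $Q_k=\sum_{j>k}q_j$. Let $\mathcal S(q)$ be the set of nonincreasing, nonnegative sequences $\sigma$ that satisfy (2.3). Define
$$
\Phi(p,q)=\max_{\sigma\in\mathcal S(q)}\ \sum_i\ \min_{k\ge0}\Big\{k+np_i\min(Q_k,\,R^2\sigma_{k+1})\Big\}, \tag{3.4}
$$
where $k$ ranges over the integers. Each summand is a minimum of affine functions of $\sigma$, so $\Phi(p,q)$ is the value of a linear program.

**Theorem 3.3.** *For all $d_1,d_2,n,R$ and every product distribution,*
$$
\mathcal R(\Pi)\asymp\frac{\Phi(p,q)+\Phi(q,p)}{n}.
$$

In (3.4), each row balances variance against bias. The spectrum $\sigma$ of the column factors is common to all rows.

### 3.5 Suboptimality of the likelihood estimator

Fix an integer $L\ge1$, and let $\rho$ be the power of two in $[R^2,2R^2)$. Take $m=2^{5L}\rho$ columns and $L$ blocks of rows. Block $s=1,\dots,L$ has $N_s$ rows, each sampled $n_s$ times on average, where
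$$
N_s=2^sm,\qquad n_s=4^{2L-s}\rho,\qquad n=\sum_sN_sn_s. \tag{3.5}
$$
Let $\Pi_L$ give probability $n_s/(mn)$ to every entry of block $s$.

This is a product distribution. Its columns are uniform, and the probability of row $i$ is of order $m/(m+i)^2$. It has $\mu=2^{L-1}$, and $n\le d_1d_2$.

**Theorem 3.4.** *Suppose that $F$ and $1-F$ are log-concave on $[-1,1]$. There is an $L_0$, depending only on $F$, such that the following hold for all $L\ge L_0$ and $R\ge1$.*

*(i) $\mathcal R(\Pi_L)\asymp4^{-L}\sqrt L$, whereas $\mathcal R_{\rm ML}(\Pi_L)\asymp4^{-L}L$.*

*(ii) There is a distribution $\Pi_L'$, with the same marginals and effective dimensions as $\Pi_L$, for which $\mathcal R(\Pi_L')\asymp4^{-L}L$.*

The hypothesis makes (3.1) a convex program. It holds for logistic, Gaussian and Laplace noise.

**Remark 3.2.** Part (i) shows that Corollary 3.1 is sharp, both in $\mu$ and in the dimension. Adding rows and columns of probability zero changes neither risk. Taking the largest $L$ with $2^{6L+1}\rho\le d$ therefore proves the lower bound in (1.1) when $d/R^2$ is large. When $d/R^2$ is bounded, that lower bound is trivial.

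Part (ii) shows that the gap between Theorems 3.1 and 3.2 cannot be closed by any formula that uses only marginals and effective dimensions.

### 3.6 Comparison to prior work

The closest results are those of Cai and Zhou (2013) and their unquantized counterparts (Cai and Zhou, 2016). Their upper bounds in the weighted norm do not depend on $\Pi$, and their optimality statements need $\mu$ to be bounded. Theorem 3.4 is consistent with these statements, and shows that the restriction on $\mu$ cannot be dropped.

Other work on uneven sampling analyzes trace-norm methods and norms between the trace-norm and the max-norm (Foygel et al., 2011, 2012; Negahban and Wainwright, 2012; Klopp, 2014; Fang et al., 2018). Foucart et al. (2021) study fixed sampling patterns under a loss with rank-one weights. Xi, Yu and Chen (2024) give entrywise bounds for exactly low-rank matrices under monotone sampling. We know of no earlier minimax rate over the max-norm ball for every product distribution, and of no earlier proof that (3.1) is suboptimal for a fixed distribution.

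Maximum likelihood is known to be suboptimal over some other classes (Birgé and Massart, 1993; Chatterjee, 2014; Aolaritei et al., 2025). Our proof follows the general idea that a constrained estimator may trade signal for noise. The specific step here is that an accurate estimate forces the column factors close to a low-dimensional subspace.

Our lower bounds start from the repeated-block packings of Davenport et al. (2014) and Cai and Zhou (2013), and superpose them at several resolutions. The upper bound in Theorem 3.3 uses the local entropy method of Le Cam (1973) and Birgé (1983).

## 4 Computational Algorithm

The estimator used to prove Theorem 3.3 searches over a net. On $\Pi_L$, a spectral method suffices.

Take the logistic link and $R=1$. Let $J$ be the power of two in $(\sqrt L/2,\sqrt L]$. For each block $s$, proceed as follows.

1. Form the $N_s\times m$ matrix whose entry $e$ is $(m/n_s)\sum_{t:e_t=e}Y_t$.
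2. Compute its best approximation of rank $2^{2L-s}/J$ in Frobenius norm.
3. Clip each entry to $[-\tanh\frac12,\tanh\frac12]$, and apply $z\mapsto2\,\mathrm{artanh}\,z$.

**Proposition 4.1.** *Under $\Pi_L$, this estimator has risk at most $C4^{-L}\sqrt L$, uniformly over $K$.*

So the loss in Theorem 3.4 is not a price of polynomial running time.

## 5 Discussion

The estimator (3.1) does not use $\Pi$, yet it comes within a factor of order $\sqrt{\log d}$ of every estimator that does. This factor is exact, and it is already lost for independent row and column sampling with a power law.

Three questions remain open. We do not determine the minimax risk up to constants for every non-product distribution. We do not give an efficient estimator that attains Theorem 3.3 for all product distributions. Finally, Theorem 3.4 concerns (3.1) with the true radius $R$, and we do not know how much a deliberately enlarged radius would help.

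## 6 Proofs

Write $\|M\|_\lambda^2=\sum_e\lambda_eM_e^2=n\|M\|_\Pi^2$. By (2.5), for every fixed $M\in K$,
$$
c_0\|M-M^*\|_\lambda^2\le\mathbb E[\ell(M)-\ell(M^*)]\le C\|M-M^*\|_\lambda^2. \tag{6.1}
$$

### 6.1 Proof of Theorem 3.1

Let $E_1$ be the set of entries $e$ such that $\min(1,\lambda_e)=\min(1,\lambda_e\tau_x)$ for at least one line $x$ through $e$. Let $E_2$ be its complement. If $e\in E_2$, both lines through $e$ have $\tau_x=R^2/k_x$ and $\lambda_e\tau_x<1$. Hence (3.2) gives
$$
\sum_{e\in E_1}\min(1,\lambda_e)\le\sum_xk_x,\qquad \sum_{e\in x\cap E_2}\lambda_e\le\frac{k_x^2}{R^2}\quad\text{for every line }x. \tag{6.2}
$$

For $a=1,2$, let $D_a(M)$ be the contribution to $\ell(M^*)-\ell(M)$ of the draws in $E_a$, minus its expectation. Put $\Delta=\hat M-M^*$. Since $\ell(\hat M)\le\ell(M^*)$, inequality (6.1) yields
$$
c_0\|\Delta\|_\lambda^2\le D_1(\hat M)+D_2(\hat M). \tag{6.3}
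$$

*The first term.* Let $T_{e,y}$ count the observations equal to $(e,y)$, and put $Z_e=\sum_y|T_{e,y}-\mathbb ET_{e,y}|$. Then $\mathbb EZ_e\le2\lambda_e$ and $\mathbb EZ_e^2\le2\lambda_e$. By (2.5), $D_1(\hat M)\le C\sum_{e\in E_1}Z_e|\Delta_e|$. As $|\Delta_e|\le2$,
$$
D_1(\hat M)-\frac{c_0}2\|\Delta\|_\lambda^2\le C\sum_{e\in E_1,\ \lambda_e>0}\min\{Z_e^2/\lambda_e,\ Z_e\}.
$$
By (6.2), the right side has expectation at most $C\sum_xk_x$.

*The second term.* Let $\xi_t$ be independent standard Gaussians. Symmetrization, contraction, comparison of random signs with Gaussians, and (2.1) give
$$
\mathbb E\sup_{M\in K}D_2(M)\le CR\ \mathbb E\max_{a,b}\sum_{t:e_t\in E_2}\xi_ta_{i_t}b_{j_t},
$$
where $a$ and $b$ range over sign vectors.

Condition on the sample, and let $T_x$ count the draws in $x\cap E_2$. For signs,
$$
(a_ib_j-a_i'b_j')^2\le(a_i-a_i')^2+(b_j-b_j')^2 .
$$
By the Sudakov–Fernique inequality, the expected maximum is at most that of $\sum_i\sqrt{T_i}\,\xi_i'a_i+\sum_j\sqrt{T_j}\,\xi_j''b_j$, with independent standard Gaussians $\xi',\xi''$. The latter is at most $\sum_x\sqrt{T_x}$. By (6.2), $R\,\mathbb E\sqrt{T_x}\le k_x$.

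Substituting both bounds into (6.3) proves the theorem. ∎

### 6.2 Proof of Theorem 3.2

Consider a finite family of maps $h_s$, each sending the columns to a finite set of *buckets*. Let $w_{js}\ge0$ be weights with $\sum_sw_{js}^2\le5$ for every column $j$. Some rows $i$ are assigned an index $s(i)$, and sums over $i$ in the next two lemmas run over these rows.

**Lemma 6.1.** *Let $\gamma_{ib}\ge0$ satisfy $\sum_b\gamma_{ib}^2\le5R^2$ and $\gamma_{ib}w_{j,s(i)}\le5$ for all $i,j,b$. Then*
$$
n\mathcal R(\Pi)\ge c\sum_{i,b}\min(1,a_{ib}),\qquad a_{ib}=\gamma_{ib}^2\sum_{j:\,h_{s(i)}(j)=b}\lambda_{ij}w_{j,s(i)}^2 .
$$

*Proof.* Divide every $\gamma_{ib}$ by $5$. Then decrease it further, if necessary, until $a_{ib}$ is at most a small constant. The new $a_{ib}$ is at least a constant times the original $\min(1,a_{ib})$.

Let $\phi_{s,b}$ be orthonormal vectors. For signs $\omega=(\omega_{ib})$, put
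$$
u_i=\sum_b\omega_{ib}\gamma_{ib}\,\phi_{s(i),b},\qquad v_j=\sum_sw_{js}\,\phi_{s,h_s(j)},
$$
with $u_i=0$ for unassigned rows. Then $|u_i|\le R/\sqrt5$ and $|v_j|\le\sqrt5$. Each inner product $\langle u_i,v_j\rangle$ has at most one nonzero term, of absolute value at most $1$. Hence $M^\omega=(\langle u_i,v_j\rangle)$ belongs to $K$.

Flipping $\omega_{ib}$ changes only the cell formed by row $i$ and bucket $b$. The change has squared $\|\cdot\|_\lambda$-norm $4a_{ib}$. By (2.5), the two laws of the sample have Kullback–Leibler divergence at most $Ca_{ib}\le1/2$, so their total variation distance is at most $1/2$.

We now apply Assouad's argument, with $\omega$ uniform. With probability at least $1/4$, any estimator is at least as close to the wrong candidate on this cell as to the right one. Its loss on the cell is then at least $a_{ib}$. The cells are disjoint, so these losses add. ∎

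**Lemma 6.2.** *Let positive integers $B_s$ and numbers $\gamma_s\ge0$ satisfy $B_s\gamma_s^2\le5R^2$ and $\gamma_sw_{js}\le5$ for all $j,s$. Then*
$$
n\mathcal R(\Pi)\ge c\sum_i\min\Big\{B_{s(i)},\ \sum_j\min\big(1,\lambda_{ij}\gamma_{s(i)}^2w_{j,s(i)}^2\big)\Big\}.
$$

*Proof.* Let $h$ send the columns independently and uniformly to $B$ buckets. For any $z_j\ge0$,
$$
\mathbb E\exp\Big(-\sum_{h(j)=b}z_j\Big)=\prod_j\Big(1-\frac{1-e^{-z_j}}B\Big)\le\exp\Big(-\frac1B\sum_j(1-e^{-z_j})\Big).
$$
Since $(1-1/e)\min(1,z)\le1-e^{-z}\le\min(1,z)$, it follows that
$$
\mathbb E\sum_b\min\Big(1,\sum_{h(j)=b}z_j\Big)\ge\frac13\min\Big\{B,\sum_j\min(1,z_j)\Big\}.
$$
Apply Lemma 6.1 with such random maps $h_s$ and $\gamma_{ib}=\gamma_{s(i)}$, and take expectations. ∎

To prove the theorem, let $A_s'$ be the part of $A_s$ contributed by rows, and let $\|A'\|_2$ be the $\ell_2$ norm of this sequence. By symmetry between rows and columns, it suffices to show that $n\mathcal R(\Pi)\ge c\|A'\|_2$.

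Assign each row its level, and set
$$
w_{js}=w_s=2^{-s}+\frac{A_s'}{\|A'\|_2},\qquad B_s=\lceil2^sw_sR^2\rceil,\qquad\gamma_s^2=\frac1{2^sw_s}.
$$
Then $\sum_sw_s^2<5$ and $w_s\le2$. Since $2^sw_sR^2\ge1$, we have $B_s\gamma_s^2\le2R^2$. Also $\gamma_s^2w_s^2=2^{-s}w_s\le2$, so Lemma 6.2 applies.

A row $i$ of level $s$ has $k_i\le2^sR^2$ and $\tau_i\le2^{1-s}$. Hence $B_s\ge w_sk_i$, and
$$
\sum_j\min(1,\lambda_{ij}2^{-s}w_s)\ge\frac{w_s}2\sum_j\min(1,\lambda_{ij}\tau_i)=\frac{w_sk_i}2 .
$$
Therefore $n\mathcal R(\Pi)\ge c\sum_sw_sA_s'\ge c\|A'\|_2$. ∎

### 6.3 Proof of Corollary 3.1

By the Cauchy–Schwarz inequality, it suffices to find few levels that carry half of $\sum_xk_x$.

*Dimension.* Assume $d_1\le d_2$. Every column has $k_j\le d_1$. A row with $k_i>d_1$ therefore has $\tau_i\le\tau_j$ for all $j$. By (3.2),
$$
\sum_{i:k_i>d_1}k_i\le\sum_{i,j}\min(1,\lambda_{ij}\tau_j)=\sum_jk_j .
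$$
So the lines with $k_x\le d_1$ carry at least half the total. They occupy $O(\log(2+d_1/R^2))$ levels.

*Non-uniformity.* Let $\mu<\infty$ and $\lambda_0=n/(\mu d_1d_2)$. Let $k_0$ and $\tau_0$ solve (3.2) for a row whose entries all have $\lambda_e=\lambda_0$. Every actual row has $k_0\le k_i\le d_2$. If $k_0=d_2$, all rows have the same level.

Otherwise $k_0=d_2\lambda_0\tau_0$. Since $k_i\le\lambda_i\tau_i$,
$$
\sum_{i:\ \tau_i<\tau_0/(2\mu)}k_i\le\frac{n\tau_0}{2\mu}=\frac{d_1k_0}2\le\frac12\sum_ik_i .
$$
The remaining rows have $\tau_0/(2\mu)\le\tau_i\le\tau_0$, and so occupy $O(\log(2\mu))$ levels. The same argument applies to the columns. ∎

### 6.4 Proof of Theorem 3.3

For $\sigma\in\mathcal S(q)$, let $f_i$ denote the $i$th summand in (3.4). It is nonincreasing in $i$.

**Lower bound.** Fix $\sigma$. By symmetry, it suffices to show that $n\mathcal R(\Pi)\ge c\sum_if_i$. We treat two sets of rows separately.

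*Rows with $f_i\le4R^2$.* Apply Lemma 6.2 with one index, $w_j=\gamma=1$ and $B=\lceil R^2\rceil$. Since
$$
\sum_j\min(1,np_iq_j)=\min_k(k+np_iQ_k)\ge f_i,
$$
each such row contributes at least $cf_i$.

*Rows with $f_i>4R^2$.* Assign to row $i$ the index $s\ge1$ with $f_i/4<2^s\le f_i/2$. Taking $k=2^s-1$ in (3.4) gives
$$
np_iR^2\sigma_{2^s}\ge2^s. \tag{6.4}
$$

To define the weights, put $y_s=\sum_{t\ge s}2^{t-1}\sigma_{2^t}$. By monotonicity and (2.3), $y_s\le Q_{2^{s-1}}$. Consider the intervals
$$
I_j=[Q_j,Q_{j-1}),\qquad I_s'=[y_{s+1},y_s),
$$
of lengths $q_j$ and $2^{s-1}\sigma_{2^s}$. Each family is disjoint, and $I_s'$ is covered by the $I_j$ with $j>2^{s-1}$. With the convention $0/0=0$, set
$$
w_{js}^2=\frac{\mathrm{length}(I_j\cap I_s')}{q_j}+\mathbf 1\{2^{s-2}<j\le2^{s-1}\}.
$$
Then $\sum_sw_{js}^2\le2$. We claim that
$$
\sum_j\min(\sigma_{2^s},\,q_jw_{js}^2)\ge2^{s-2}\sigma_{2^s}. \tag{6.5}
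$$
If $q_{2^{s-1}}\ge\sigma_{2^s}$, the columns selected by the indicator already give this amount. Otherwise, every $I_j$ that meets $I_s'$ has length less than $\sigma_{2^s}$. The left side of (6.5) is then at least the length of $I_s'$. This proves the claim.

Apply Lemma 6.2 with $B_s=2^s$ and $\gamma_s^2=R^2/2^s$, which is at most $1$ for every assigned index. By (6.4), $\lambda_{ij}\gamma_s^2\ge q_j/\sigma_{2^s}$. By (6.5), row $i$ contributes at least $c2^s\ge cf_i/4$.

**Upper bound.** Write $\Phi=\Phi(p,q)+\Phi(q,p)$. The choice $\sigma=(1,0,0,\dots)$ shows that $\Phi\ge\sum_i\min(1,np_i)\ge1$. Discard rows and columns of probability zero.

*Step 1: approximation.* Partition the entries into the rectangles
$$
\mathcal B_s=\{2^s\le i<2^{s+1},\ j<2^{s+1}\},\qquad \mathcal B_s'=\{i<2^s,\ 2^s\le j<2^{s+1}\},\qquad s\ge0 .
$$
For a matrix $N$, define
$$
D(N)=\sum_s2^s\big(\operatorname{rank}N|_{\mathcal B_s}+\operatorname{rank}N|_{\mathcal B_s'}\big).
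$$
This function is subadditive and invariant under nonzero scaling. We claim that every $M\in K$ has an approximation $M^\circ$ with
$$
D(M^\circ)+\|M-M^\circ\|_\lambda^2\le2\Phi. \tag{6.6}
$$

Factor $M$ as in Section 2.1. The resulting eigenvalues belong to $\mathcal S(q)$. On a nonempty $\mathcal B_s$, take the integer $k$ that attains $f_{2^s}$. If $Q_k\le R^2\sigma_{k+1}$, keep the first $k$ columns of $M$ and set the rest to zero. Otherwise use $M_{[k]}$.

In both cases the rank is at most $k$. By $\|M\|_\infty\le1$ or by (2.2), row $i$ has squared error at most $np_i\min(Q_k,R^2\sigma_{k+1})$. Thus $\mathcal B_s$ contributes at most $2^sf_{2^s}$ to (6.6). Moreover,
$$
\sum_s2^sf_{2^s}\le2\sum_if_i\le2\Phi(p,q).
$$
Applying the same argument to $M^T$ on the rectangles $\mathcal B_s'$ proves the claim.

*Step 2: covering.* For $0<\eta\le1$, we cover
$$
\mathcal U=\{N:D(N)\le4\Phi,\ \|N\|_\lambda\le1\}
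$$
by $(C/\eta)^{C\Phi}$ balls of radius $\eta$.

The number of possible lists of ranks is at most $e^{4\Phi}\prod_s(1-e^{-2^s})^{-2}\le Ce^{4\Phi}$. Fix one list. At most $4\Phi$ rectangles are nonzero, so the vector of their norms has an $\eta$-net of size $(3/\eta)^{4\Phi}$.

Because $\Pi$ is a product, rescaling rows and columns turns $\|\cdot\|_\lambda$ into the Frobenius norm without changing ranks. By Section 2.2, the unit-norm matrices of rank at most $k$ on $\mathcal B_s$ or $\mathcal B_s'$ have an $\eta$-net of size $(9/\eta)^{5\cdot2^sk}$. The product of these sizes is at most $(9/\eta)^{20\Phi}$. Combining norms and directions gives a $2\eta$-cover, as required.

*Step 3: estimation.* Let $\varepsilon^2=2\Phi$. Let $\mathcal N$ be a maximal subset of $K$ whose points are more than $4\varepsilon$ apart in $\|\cdot\|_\lambda$. Let $\tilde M$ minimize $\ell$ over $\mathcal N$.

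Consider the points $M\in\mathcal N$ within $u\varepsilon$ of $M^*$, where $u\ge1$. By (6.6), the differences $M^\circ-(M^*)^\circ$ lie in $(u+2)\varepsilon\,\mathcal U$ and are more than $2\varepsilon$ apart. By Step 2, there are at most $(Cu)^{C\Phi}$ of them.

Choose $M_0\in\mathcal N$ within $4\varepsilon$ of $M^*$. Suppose $\|M-M^*\|_\lambda\ge C_0\varepsilon$, with $C_0$ a large constant. By (2.5) and (6.1), $\ell(M)-\ell(M_0)$ is a sum of bounded independent terms. Its mean is at least $c\|M-M^*\|_\lambda^2$, and its variance is at most $C\|M-M^*\|_\lambda^2$. Bernstein's inequality gives
$$
\mathbb P(\tilde M=M)\le\mathbb P\big(\ell(M)\le\ell(M_0)\big)\le\exp(-c\|M-M^*\|_\lambda^2).
$$
Summing over shells, for a sufficiently large integer $C_1$,
$$
\mathbb E\|\tilde M-M^*\|_\lambda^2\le C_1^2\varepsilon^2+\sum_{u\ge C_1}(u+1)^2\varepsilon^2(Cu)^{C\Phi}e^{-cu^2\Phi}\le C\Phi .
$$
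This completes the proof. ∎

### 6.5 Proof of Theorem 3.4

Put $\kappa_s=\sqrt{\rho n_s}=2^{2L-s}\rho$ and $\Gamma=N_s\kappa_s=4^Lm\rho$. The number $\Gamma$ does not depend on $s$, and $\Gamma/n\asymp4^{-L}$. A superscript $(s)$ denotes restriction to row block $s$.

Every entry has $\lambda_e\le1/8$, so equality holds in (3.3). A row in block $s$ has effective dimension $R\sqrt{n_s}\in(\kappa_s/\sqrt2,\kappa_s]$. Different blocks therefore have different levels, and each contributes between $\Gamma/\sqrt2$ and $\Gamma$. The columns contribute $R\sqrt{mn}\le\Gamma$ in total. Theorems 3.1 and 3.2 now give
$$
c\,\Gamma\sqrt L\le n\mathcal R(\Pi_L)\le n\mathcal R_{\rm ML}(\Pi_L)\le C\,\Gamma L. \tag{6.7}
$$

**The minimax risk in (i).** Let $J$ be the power of two in $(\sqrt L/2,\sqrt L]$. The numbers $r_s=\kappa_s/J$ are distinct powers of two. Hence $\sum_sr_s\sigma_{r_s}\le2$ for every nonincreasing, nonnegative $\sigma$ with sum at most $1$. It follows that
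$$
\sum_sN_s\big(r_s+n_sR^2\sigma_{r_s+1}\big)\le\frac{\Gamma L}J+\Gamma J\sum_sr_s\sigma_{r_s}\le4\Gamma\sqrt L. \tag{6.8}
$$
Thus $\Phi(p,q)\le4\Gamma\sqrt L$.

For $\Phi(q,p)$, use $\sigma_{k+1}\le1/(k+1)$ with $k=\lfloor R\sqrt{n/m}\rfloor$. This gives $\Phi(q,p)\le2\Gamma$. Theorem 3.3 and (6.7) now yield $n\mathcal R(\Pi_L)\asymp\Gamma\sqrt L$.

**The likelihood estimator in (i).** We need a bound on the noise with no logarithmic factor.

**Lemma 6.3.** *Let $\zeta$ be a function on $\{\pm1\}$. Under $\Pi_L$, let $\Xi_e=\sum_{t:e_t=e}\zeta(Y_t)$ and $W=\Xi-\mathbb E\Xi$. Then, for every $M^*\in K$ and every $s$,*
$$
\mathbb E\|W^{(s)}\|^2\le C\|\zeta\|_\infty^2\,N_sn_s/m .
$$

*Proof.* Let $T_{ij}$ count the draws of $(i,j)$. By symmetrization, contraction and comparison with Gaussians, it suffices to treat the matrix that has conditionally independent $N(0,T_{ij})$ entries on block $s$.

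The expected maximum of $N$ binomial variables with means at most $\nu$ is at most $2\nu+\log N$. So (2.4) bounds the expected squared norm by
$$
C\big(n_s+N_sn_s/m+\log^2(N_Lm)\big).
$$
The middle term dominates, since $N_sn_s/m=2^sn_s\ge8^L\rho$ and $N_Lm=2^{11L}\rho^2$. ∎

*Step 1: the signal.* Let $\eta\in(0,1]$ be a constant chosen below, and assume $\eta L\ge2$. Choose a power of two $r$ such that
$$
\frac{\eta\Gamma L}2<S:=\frac{N_Ln_LR^2}r\le\eta\Gamma L .
$$
Then $\kappa_L/(2\eta L)<r<2\kappa_L/(\eta L)$, so $\rho\le r\le m$.

Let $M^*$ vanish outside block $L$. On block $L$, take an $r\times r$ Hadamard matrix, repeat its rows $N_L/r$ times and its columns $m/r$ times, and multiply by $R/\sqrt r$. Call the result $H$. Then $M^*\in K$ and $\|M^*\|_\lambda^2=S$. The matrix $H$ has $r$ nonzero singular values, all equal to $\varsigma=R\sqrt{N_Lm}/r$.

Put
$$
\delta=\frac{\|\hat M-M^*\|_\lambda}{\sqrt S},\qquad\bar\delta=(\mathbb E\delta^2)^{1/2}.
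$$
We show that $\bar\delta\ge c$. The constants in Steps 2–4 do not depend on $\eta$.

*Step 2: fitting the noise raises the likelihood.* Let $T_i$ be the number of entries of row $i$ that are drawn exactly once. On these entries, set $M'_{ij}$ equal to the observed sign times $\min(1,R/\sqrt{T_i})$. Set $M'_{ij}=0$ elsewhere.

Every row of $M'$ has Euclidean norm at most $R$, so $M'\in K$. By optimality of $\hat M$ and (2.5),
$$
\ell(0)-\ell(\hat M)\ge\ell(0)-\ell(M')\ge c\sum_i\min(T_i,R\sqrt{T_i}).
$$

An entry is drawn exactly once with probability at least $\lambda_e(1-\lambda_e)$. So, in block $s$, we have $\mathbb ET_i\ge n_s/2$. Also $\mathbb ET_i^2\le n_s^2+n_s\le2n_s^2$. The Paley–Zygmund inequality gives $\mathbb P(T_i\ge n_s/4)\ge1/32$. Since $n_s\ge R^2$,
$$
\mathbb E[\ell(0)-\ell(\hat M)]\ge c_1\Gamma L. \tag{6.9}
$$

*Step 3: accuracy constrains the column factors.* Write $\hat M=UV^T$ with $|u_i|\le R$ and $|v_j|\le1$. Let $\sigma_a$ be the eigenvalues of $V^TV/m$, and put $\theta^2=\sum_{a>r}\sigma_a$.

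The matrix $H^TH/\varsigma^2$ is a projection of rank $r$. Therefore
$$
\|HV\|_F^2\le\varsigma^2m\sum_{a\le r}\sigma_a\le\varsigma^2m(1-\theta^2).
$$
Since $\|H\|_F^2=R\sqrt{N_Lm}\,\varsigma$, we obtain
$$
(1-\delta)\|H\|_F^2\le\langle\hat M^{(L)},H\rangle\le\|U^{(L)}\|_F\|HV\|_F\le\|H\|_F^2\sqrt{1-\theta^2}.
$$
Hence $\theta^2\le2\delta$.

Split $\hat M=UP_rV^T+U(I-P_r)V^T$. The first part has rank at most $r$, and (2.2) controls its Frobenius norm on every block. For the second part, $\|V(I-P_r)\|_F^2=m\theta^2$. Thus, for every $s$,
$$
\|\hat M^{(s)}\|_*\le\sqrt r\,\|\hat M^{(s)}\|_F+R\sqrt{N_sm}\,\sqrt{2\delta}. \tag{6.10}
$$

*Step 4: an accurate estimate cannot fit the noise.* Take $\zeta(y)=-g'(0;y)$ in Lemma 6.3. Convexity of $g(\cdot\,;y)$ gives
$$
\ell(0)-\ell(\hat M)\le\langle\Xi,\hat M\rangle=\langle\mathbb E\Xi,\hat M\rangle+\langle W,\hat M\rangle .
$$
A direct calculation shows that
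$$
\mathbb E\Xi_e=\lambda_e\,\frac{F'(0)\,\big(F(M_e^*)-F(0)\big)}{F(0)(1-F(0))}.
$$
Therefore $\langle\mathbb E\Xi,\hat M\rangle\le C\|M^*\|_\lambda\|\hat M\|_\lambda\le CS(1+\delta)$.

Put $Z_s=\|W^{(s)}\|/\sqrt{N_sn_s/m}$, so that $\mathbb EZ_s^2\le C$. Trace duality and (6.10) give
$$
\begin{aligned}
\langle W,\hat M\rangle
&\le\sum_sZ_s\Big(\sqrt{rN_s}\,\|\hat M^{(s)}\|_\lambda+RN_s\sqrt{n_s}\sqrt{2\delta}\Big)\\
&\le\Big(\sum_sZ_s^2\,rN_s\Big)^{1/2}\sqrt S\,(1+\delta)+\Gamma\sqrt{2\delta}\sum_sZ_s .
\end{aligned}
$$
Now $\sum_sN_s\le2N_L$ and $rN_LS\le\Gamma^2$. Taking expectations with the Cauchy–Schwarz inequality, and using (6.9), we get
$$
c_1\Gamma L\le C_2\Big\{(\eta\Gamma L+\Gamma)(1+\bar\delta)+\Gamma L\sqrt{\bar\delta}\Big\}.
$$

Choose $\eta=\min\{1,c_1/(8C_2)\}$ and $L_0=\lceil2/\eta\rceil$. If $\bar\delta\le1$, the last display gives $\sqrt{\bar\delta}\ge c_1/(2C_2)$. In either case $\bar\delta\ge c$, and so
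$$
n\mathcal R_{\rm ML}(\Pi_L)\ge S\bar\delta^2\ge c\,\Gamma L .
$$
Together with (6.7), this proves (i).

**Part (ii).** Divide the columns into $\kappa_1$ groups of equal size. For block $s$, divide these groups into $2^{s-1}$ bundles of $\kappa_s$ groups each, and distribute the rows of the block evenly among the bundles. Under $\Pi_L'$, each row keeps its total probability and spreads it uniformly over its bundle.

Both marginals are unchanged. All entries still have $\lambda_e\le1$, so the effective dimensions are also unchanged. Theorem 3.1 gives $n\mathcal R(\Pi_L')\le C\Gamma L$.

For the lower bound, apply Lemma 6.1 with one index, unit weights, and the groups as buckets. For a row in block $s$, take $\gamma_{ib}^2=R^2/\kappa_s$ on its bundle and zero elsewhere. Each of its $\kappa_s$ cells has $a_{ib}=R^2n_s/\kappa_s^2>1/2$. Hence
$$
n\mathcal R(\Pi_L')\ge c\sum_sN_s\kappa_s=c\,\Gamma L .
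$$
This proves (ii). ∎

### 6.6 Proof of Proposition 4.1

The conditional means of the signs form the matrix $\Theta=\tanh(M^*/2)$, with the function applied entrywise. The absolute values of the Taylor coefficients of $\tanh(z/2)$ sum to $\tan\frac12<1$. Submultiplicativity therefore gives $\|\Theta\|_{\max}\le1$. Factor $\Theta$ as in Section 2.1, with $q$ uniform, and let $\sigma$ be the resulting eigenvalues.

Step 1 of the algorithm produces $\Theta^{(s)}+E_s$, where $E_s=(m/n_s)W^{(s)}$ with $\zeta(y)=y$. Let $\tilde\Theta_s$ be its best approximation of rank $r_s=2^{2L-s}/J$, and let $\Theta_s^\circ$ be block $s$ of $\Theta_{[r_s]}$. By optimality,
$$
\|\tilde\Theta_s-\Theta^{(s)}\|_F^2\le\|\Theta_s^\circ-\Theta^{(s)}\|_F^2+2\sqrt{2r_s}\,\|E_s\|\,\|\tilde\Theta_s-\Theta_s^\circ\|_F .
$$
The triangle inequality and Young's inequality bound the left side by $C(\|\Theta_s^\circ-\Theta^{(s)}\|_F^2+r_s\|E_s\|^2)$. Using (2.2) and Lemma 6.3,
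$$
\mathbb E\|\tilde\Theta_s-\Theta^{(s)}\|_\lambda^2\le CN_s\big(n_s\sigma_{r_s+1}+r_s\big).
$$
By (6.8), the sum over $s$ is at most $C\Gamma\sqrt L$. Clipping does not increase the error, and $2\,\mathrm{artanh}$ is Lipschitz on the clipped range. Dividing by $n$ completes the proof. ∎
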